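# The Price of Certified Consistency in Anticipating Oblivious Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information state machine tracks, within distance $\lambda$ on every history, the belief about which of $n$ policies an oblivious opponent is using. Kalat, Sankaranarayanan and Trivedi showed how to synthesize such machines. We ask how close any algorithm, given unlimited time, can come to the smallest machine with the same tolerance $\lambda$. Our arenas have an initial state and arbitrarily many states and actions. Let $t\in(0,1/n)$ be the least switching probability, and put $\Delta=1/t-n$.

We show that consistency is undecidable, even for the one-state machine, 96 policies and a fixed switching matrix arbitrarily close to uniform. For large $n$ divisible by 12, the best achievable approximation ratio is $\Theta(n)$ if $\Delta\le 1/100$. It is $\binom{n+\lceil\Delta^{3/2}\rceil}{n}^{\Theta(1)}$ if $\Delta\le n^{2/3}$ or $\Delta\ge n^2$, and lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ otherwise. The existing certificate, edge consistency, can lose a factor $2^{\Omega(n)}$ where $\Theta(n)$ is achievable.

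## 1 Introduction

In a *concurrent stochastic game* against an *oblivious* opponent, player $\mathcal P_2$ follows one of $n$ known policies and moves between them according to a Markov chain. Player $\mathcal P_1$ sees the actions but not the policy. Kalat, Sankaranarayanan and Trivedi [1] replace the belief about the policy by a finite *information state machine* (ISM), which is *$\lambda$-consistent* if its error never exceeds $\lambda$. Composing the machine with the game gives a finite MDP, so the size of the machine governs the cost of planning. Their experiments produce machines with thousands of states. How much smaller could a better synthesis method make them?

Consider rock-paper-scissors against the three constant policies. Suppose that $\mathcal P_2$ keeps its policy with probability $\frac13+\frac1{20}$, moves to the next one cyclically with probability $\frac13-\frac1{20}$, and otherwise takes the third. After any move the belief is one of three points. Each is at distance $\frac1{10}$ from uniform and at distance $\frac15$ from the other two. One state therefore suffices at $\lambda=\frac1{10}$, while any smaller tolerance requires four.

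We show that it can be undecidable on which side of such a jump an instance lies. A correct algorithm must then sometimes return the large machine when the small one would do. We also show that the possible size of these jumps governs the best approximation ratio.

**Contributions.** Let $t$ be the least switching probability and $\Delta=1/t-n$. The termination condition of [1] holds for all policy sets when $\Delta<1$.

1. *Undecidability.* Consistency of the one-state machine is undecidable for $n=96$ and every rational $\Delta>0$ (Section 3).
2. *Lower bounds.* For large $n$ divisible by 12, no algorithm achieves a polynomial ratio unless $\Delta=O(1)$. The loss is $2^{\Omega(n)}$ once $\Delta\ge n^{2/3}$, and $t^{-\Omega(n)}$ once $\Delta\ge n^2$ (Section 4). These constructions use an initial arena state and up to exponentially many actions.
3. *Synthesis.* An exhaustive search matches the lower bounds up to a polynomial when $\Delta\le n^{2/3}$ or $\Delta\ge n^2$, and up to a constant factor when $\Delta\le1/100$ (Section 5).
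4. *Edge consistency.* This certificate can lose an exponential factor for each fixed $\Delta\in(0,1)$. For $n\ge3$ and small $\lambda$, the threshold for it to succeed on all policy sets is $t=1/(n+2)$ (Section 6).

**Related Work.** The closest work is [1], which bounds the size of its output by a packing number and does not compare it with the optimum. Forgetting and robustness of filters with positive transitions are classical [2,3]. Cohen and Fausti [4] give belief-dependent contraction rates in continuous time. Contraction estimates yield finite-window controllers [5] and deterministic finite-state trackers; Feng and Meng [6] construct the latter and also give lower bounds for two hidden states. We know of no earlier bound on how well the smallest tracker of a given instance can be approximated. The inapproximability of minimum consistent automata [7] concerns finite samples and polynomial time.

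Probabilistic automata are the standard source of undecidability for partially observed systems [8]. We use Rote's version [9], together with the familiar idea of representing signed linear maps as perturbations of a uniform stochastic matrix. Forcing large automata through inputs with exactly extremal outputs resembles the promise problems of Ambainis and Yakaryılmaz [10]. Lemma 6 is a variant of Wang's lower bound for approximate counting [11], and its proof adapts his idea.

## 2 Problem Definition

An *instance* consists of a finite game arena, policies $\pi_1,\dots,\pi_n$ for $\mathcal P_2$, a stochastic switching matrix $T$, and a tolerance $\lambda>0$. All data are rational. Rewards play no role in consistency. Let $t$ be the least entry of $T$. We assume $0<t<1/n$ and put
$$\theta=1-nt,\qquad \Delta=\theta/t=1/t-n .$$
Thus $T=tJ+\theta Q$, where $J$ is the all-ones matrix and $Q$ is stochastic. Beliefs are row vectors, $u$ is the uniform belief, and $\|\cdot\|$ is the $\ell_1$ norm.

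An *observation* $o=(s,a)$ is an arena state and an action of $\mathcal P_2$. Its *likelihood vector* is $\alpha_i=\pi_i(s,a)$, and it updates a belief $b$ to
$$\tau(b,o)=pT,\qquad p_i=\frac{\alpha_ib_i}{\sum_j\alpha_jb_j}.$$
The same formula applies to unnormalized positive vectors $b$. A *history* is a sequence of observations that has positive probability under some behavior of $\mathcal P_1$, starting from belief $u$ and the initial arena state.

The definition in [1] names no initial state. If histories may instead start anywhere, our arguments remain valid except for Lemma 5 and the bounds derived from it.

**Definition 1 (Consistent ISM [1]).** An ISM is a deterministic finite automaton over observations whose transition function is defined along all histories. Each state $m$ carries a belief $z(m)$, and the initial state carries $u$. Its *error* is the supremum of $\|z(m)-\tau(u,\sigma)\|$ over histories $\sigma$, where $m$ is the state reached on $\sigma$. It is *$\lambda$-consistent* if its error is at most $\lambda$.

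**Definition 2 (Edge Consistency [1]).** An edge $m\xrightarrow{o}m'$ is *consistent* if $\|\tau(b,o)-z(m')\|\le\lambda$ for every belief $b$ with $\|b-z(m)\|\le\lambda$ for which the update is defined. An ISM is *edge-consistent* if all its edges are consistent.

Edge consistency implies $\lambda$-consistency. Algorithm 1 of [1] builds an edge-consistent ISM from $u$. For each state $m$ and observation $o$, it fails if an edge to the label $\tau(z(m),o)$ would be inconsistent. Otherwise it reuses the nearest existing label if that gives a consistent edge, and creates a new state if not. The termination condition of [1, Theorem 5] holds whenever $t>1/(n+1)$.

**Definition 3 (Approximation Ratio).** Let $\mathrm{OPT}$ be the least number of states of a $\lambda$-consistent ISM. Consider algorithms that return a $\lambda$-consistent ISM on every instance with parameters $n$ and $t$. Let $r(n,t)$ be the infimum, over these algorithms, of the worst-case ratio of output size to $\mathrm{OPT}$. Running time is unrestricted.

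## 3 Undecidability of Consistency Checking

**Theorem 1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge96$ be divisible by 12 and let $t\in(0,1/n)$ be rational. There are a matrix $T$ with least entry $t$, a tolerance $\lambda$ and a number $G\ge n/12$ such that no algorithm, given the arena and policies, distinguishes $\mathrm{OPT}=1$ from $\mathrm{OPT}\ge G$. If $n\ge n_0$, one can also ensure*
$$G\ge\binom{n+D}{n}^{c_0}\quad\text{and}\quad G\ge(\Delta/n)^{c_0n},\qquad\text{where } D=\min\{n,\lceil\Delta^{3/2}\rceil\}.$$

The proof has three parts. (a) We turn one switching matrix into a register machine. (b) We make it compute a small number $\varepsilon$ such that it is undecidable whether $\varepsilon$ can be positive. (c) We append an *amplifier*, which needs one state if $\varepsilon\le0$ and many states otherwise. This section proves the bound $n/12$, and Section 4 proves the others.

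### 3.1 Programming the Opponent

Put $g=n/12$. A policy is indexed by a *register* $j\in[g]$, a *sign* $s\in\{\pm1\}$, and one of six *modes*. With probability $1-\theta$, the next policy is uniform. Otherwise the next mode is independent and uniform, and the register and sign change as follows.

| Current mode | Next register | Next sign |
|---|---|---|
| keep$^\pm$ | $j$ | $\pm s$ |
| set$^\pm$ | $j$ | $\pm1$ |
| send$^\pm$ | uniform | $\pm s$ |

This defines $T$. Its least entry is $t$, and $uT=u$.

A *program* is a finite rooted directed graph whose edges carry nonzero, nonnegative rational likelihood vectors. A path from the root determines a belief by successive updates.

**Lemma 1.** *From a program and a rational $\lambda\in(0,1]$ one can compute an instance in which every path from the root is a history with the same belief. If all these beliefs are within $\lambda$ of $u$, then $\mathrm{OPT}=1$.*

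*Proof.* The arena consists of the vertices and a sink. The actions of $\mathcal P_2$ are the edges and an extra action $\bot$ leading to the sink. Scale the likelihoods so that, at each vertex, each policy gives total probability at most $(1-\theta)\lambda/2$ to the outgoing edges. Give the rest to $\bot$. Scaling does not affect the updates.

Conditioning on $\bot$ moves a belief by at most $(1-\theta)\lambda$, and $T$ contracts the distance to $u$ by a factor $\theta$. Since $\theta(2-\theta)\le1$, observing $\bot$ preserves the ball of radius $\lambda$ around $u$. ∎

For $x\in[-1,1]^g$, let $b(x)$ give mass $(1+sx_j)/n$ to each policy with register $j$ and sign $s$. Then $b(0)=u$ and
$$\|b(x)-b(x')\|=\frac1g\sum_j|x_j-x'_j|. \tag{1}$$

**Lemma 2.** *Let $w,c,p\in\mathbb Q^g$ satisfy $\max_j(|w_j|+|c_j|)+\|p\|\le1$. Some likelihood vector updates every $b(x)$ to $b(x')$, where*
$$x'_j=\theta\,(w_jx_j+c_j+p\cdot x).$$

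*Proof.* Use the following likelihoods, independently of the sign. Superscripts on $c_j$ and $p_j$ denote positive and negative parts.
$$\omega(j,\text{keep}^\pm)=\frac{1-\|p\|-|c_j|\pm w_j}{2g},\qquad \omega(j,\text{set}^\pm)=\frac{c_j^\pm}{g},\qquad \omega(j,\text{send}^\pm)=p_j^\pm .$$
They are nonnegative and sum to 1, so the posterior is $\omega(j,\text{mode})(1+sx_j)/2$. The table sends mass $1/g$ to each register $j$, with signed mass $(w_jx_j+c_j+p\cdot x)/g$. Mixing with the uniform distribution multiplies the signed mass by $\theta$. ∎

We call $(w,c,p)$ an *instruction*, and omit components that are zero. Instructions with $c=0$ never increase $\|x\|_\infty$.

### 3.2 Amplifiers

**Definition 4 (Amplifier).** An *amplifier of strength $G$* is a program, together with a rational $\lambda\in(0,1]$, that behaves as follows when started from $b(\varepsilon\mathbf 1)$.

1. If $-1\le\varepsilon\le0$, every nonempty path yields a belief within $\lambda$ of $u$.
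2. If $0<\varepsilon\le1$, every deterministic automaton with fewer than $G$ states that reads its paths reaches the same state on two paths whose beliefs are more than $2\lambda$ apart.

We use the following result of Rote [9, Theorem 1(a)]. Given four positive doubly stochastic rational $7\times7$ matrices $M_i$ and a rational distribution $\pi$, it is undecidable whether some product satisfies $(\pi M_{i_1}\cdots M_{i_k})_1>1/7$. Call an input *positive* if such a product exists, and *negative* otherwise.

**Lemma 3.** *An amplifier of strength $G$ gives a computable map from negative inputs to instances with $\mathrm{OPT}=1$, and from positive inputs to instances with $\mathrm{OPT}\ge G$.*

*Proof.* Put $v=\pi-\frac17\mathbf 1$. By double stochasticity, the question is whether $(vM_{i_1}\cdots M_{i_k})_1>0$ for some product. Start with the instruction $c=\lambda v$ on the first seven registers.

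Fix $j\le7$ and a linear form $y=p\cdot x$ in these registers. Let $w_j=-1$, let $w_i=1$ for the other $i\le7$, and let $w_i=0$ for $i>7$. Ignore common positive factors for the moment. The instruction $(w,0,p)$ produces $w_ix_i+y$ in register $i$, and hence $y$ in register 8. Following it by $(w,0,-e_8)$ restores $x_i$ for $i\le7$, $i\ne j$, and replaces $x_j$ by $x_j-2y$. Both instructions are linear, so they can be scaled to satisfy Lemma 2.

By Gaussian elimination, every rational linear map is a composition of maps that alter one coordinate. Each $M_i$ is therefore implemented by a path, up to a positive factor. Attach these four paths as loops at one vertex. Add an exit edge with instruction $p=e_1$ leading to the root of the amplifier, and apply Lemma 1.

Before the amplifier, $\|x\|_\infty\le\lambda$. The amplifier is entered at $b(\varepsilon\mathbf 1)$, where $\varepsilon$ has the sign of $(vM_{i_1}\cdots M_{i_k})_1$ for the loops taken. A negative input thus gives $\mathrm{OPT}=1$. For a positive input, fix a prefix with $\varepsilon>0$ and apply property 2. No label is within $\lambda$ of two beliefs more than $2\lambda$ apart. ∎

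Put $a=\theta/8$. For $S\subseteq[g]$, let $\mathsf{load}(S)$ be the instruction $w=c=\frac18\mathbf 1_S$. It takes $\varepsilon\mathbf 1$ to $a(1+\varepsilon)\mathbf 1_S$.

**Lemma 4.** *There is an amplifier of strength $g$.*

*Proof.* Take $\lambda=a/g$ and $g$ parallel edges $\mathsf{load}(\{j\})$. By (1), the resulting beliefs are at distance $\lambda(1+\varepsilon)$ from $u$ and $2\lambda(1+\varepsilon)$ from one another. ∎

This proves Theorem 1 with $G=n/12$. In particular, consistency of the one-state machine is undecidable.

## 4 Lower Bounds for Synthesis

### 4.1 Accumulating Weak Evidence

The next amplifier repeatedly marks a set of registers and queries one of them. A mark is faint, so about $\Delta^{3/2}$ marks fit within the tolerance. A single query reveals little, but the effects of about $\sqrt\Delta$ queries add up.

**Lemma 5.** *Suppose $\Gamma:=2g\theta\ge512$. Put $H=\lfloor\sqrt{\Gamma/8}\rfloor$ and $k=\min\{\lfloor H\Gamma/256\rfloor,\lfloor(g-1)/2\rfloor\}$. There is an amplifier of strength $\binom{g-1}{k}$.*

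*Proof.* Call a pair (register, sign) a *cell*, and write $\nu(v)$ for the belief mass of cell $v$. Modes are always uniform within a cell. An edge *keeps* a cell with weight $w$ if it gives likelihood $w$ to that cell's keep$^+$ policy. It *scatters* the cell with weight $w$ if it gives likelihood $w/2$ to each of its two send policies. Unmentioned likelihoods are zero.

Suppose an edge only keeps and scatters. Let $m_v$ be $\nu(v)$ times the weight with which $v$ is kept. Let $A=\sum_vm_v$, and let $C$ be the corresponding total for scattered cells. Scattered mass becomes uniform, so the new belief $b'$ satisfies
$$\nu'(v)\ \propto\ C+(1-\theta)A+\Gamma m_v,\qquad \|b'-u\|\le\frac{2\theta A}{A+C}. \tag{2}$$

*The program.* Let $*=(1,+)$, $\circ=(1,-)$ and $\zeta=8/H$. For $j\ge2$ and $k$-element sets $S\subseteq\{2,\dots,g\}$, define two kinds of edge.

- $\mathsf{query}(j)$ keeps $*$ with weight $1/\Gamma$ and scatters $(j,+)$ with weight 1.
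- $\mathsf{mark}(S)$ keeps $*$ with weight $1/\Gamma$, keeps each $(j,+)$ with $j\in S$ with weight $\zeta/\Gamma$, and scatters $\circ$ with weight $1-(1-\theta)k\zeta/\Gamma$.

Note that $H\ge8$ and $k\zeta/\Gamma\le1/32$. The program has $H$ rounds, followed by a final edge described below. Each round offers every $\mathsf{mark}(S)$ and then every $\mathsf{query}(j)$, except that the first round uses $\mathsf{load}(S)$ in place of $\mathsf{mark}(S)$. All edges of a layer have the same endpoint. A round is a *hit* if $j\in S$ and a *miss* otherwise.

*The dynamics.* After a query, all cells except $*$ have equal mass. Let $y=\nu(*)/\nu(\circ)$ at that moment. Put $\rho=(1-\theta)/\Gamma$ and
$$\varphi(y)=\frac{1+\rho y+y}{1+\rho y},\qquad \psi(y)=\frac{1+\rho y+y}{1+\rho y+\zeta}.$$
Both functions are strictly increasing on $[0,\infty)$, and $\psi<\varphi$. By (2), $\mathsf{query}(j)$ produces $y=\varphi(\nu(*)/\nu(j,+))$. The first round therefore ends at $\varphi(1)$ after a miss, and at $\varphi(1/(1+a(1+\varepsilon)))$ after a hit. A later round applies $\varphi\circ\varphi$ after a miss and $\varphi\circ\psi$ after a hit.

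Let $y^+$ be the final value after $H$ misses. Let $y^-$ be the final value after $H$ hits when $\varepsilon=0$. Both are rational. If $-1\le\varepsilon\le0$, all final values lie in $[y^-,y^+]$. If $\varepsilon>0$, then $H$ misses still give $y^+$, while $H$ hits give less than $y^-$.

Since $\varphi(y)\le y+1$, all ratios above are at most $2H$. On $[0,2H]$ we have $\varphi(y)\ge y+1-\rho y^2\ge y+\frac12$. Hence $y^+=\varphi^{2H}(0)\ge H$. On the other hand, $\varphi(\psi(y))\le2+y/(1+\zeta)$, so induction gives $y^-\le2+2/\zeta\le H/2$.

*The final edge.* Define
$$\lambda=\theta\,\frac{y^+-y^-}{3y^++y^-}\in\Big[\frac\theta7,\frac\theta3\Big],\qquad y_0=y^+\Big(1-\frac{2\lambda}\theta\Big).$$
The final edge gives likelihood 1 to $(*,\text{send}^+)$ and likelihoods $(y^+\pm y_0)/2$ to $(\circ,\text{send}^\pm)$. It produces $b(f(y)\mathbf 1)$, where $f(y)=\theta(y-y_0)/(y+y^+)$. This function is strictly increasing, and $f(y^\pm)=\pm\lambda$.

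For property 1, the final beliefs are thus within $\lambda$ of $u$. The first load stays within $a=\theta/8$. On marks and queries, normalize $\nu$ so that the scattered cell has mass 1. Then $A+C\ge1$ and $A\le2H/\Gamma+1/32\le1/16$. By (2), these beliefs are also within $\theta/8<\lambda$ of $u$.

For property 2, take an automaton with fewer than $\binom{g-1}{k}$ states. In each round, two distinct sets $S,S'$ lead from its current state to the same next state. Continue with a query of some $j\in S\setminus S'$. This constructs two paths ending in the same state, one with $H$ hits and one with $H$ misses. After the final edge their beliefs are more than $2\lambda$ apart. ∎

### 4.2 Counting Under Rare Switching

When switching is rare, registers retain their contents long enough to serve as counters.

**Lemma 6.** *Let a deterministic device read $H$ vectors from $\{0,1\}^d$. Its transitions may depend on the time. Suppose it has at most $\frac12(q/4)^{d/2}$ states at each time, where $q$ is a positive integer. Then there are a coordinate $i$ and two inputs reaching the same final state whose sums in coordinate $i$ are at most $q$ and at least $H/4$, respectively.*

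*Proof.* For each time and reachable state, let $\ell\in\mathbb Z^d$ be the coordinatewise minimum of the sums of the inputs reaching it. Draw $X$ uniformly from $[q]^d$. At each step, feed a 1 in exactly those coordinates where the current $\ell_i$ is less than $X_i$. Feeding $v$ leads to a state whose minimum is at most $\ell+v$. Thus $\ell\le X$ throughout.

At a fixed time, the probability that $X$ agrees with the minimum of some state in at least $d/2$ coordinates is at most $\frac12(q/4)^{d/2}\,2^dq^{-d/2}=\frac12$. Outside this event, at least $d/2$ ones are fed. The expected total number of ones is therefore at least $Hd/4$. For some $X$ and $i$, the constructed input has sum at least $H/4$ in coordinate $i$, while its final state has $\ell_i\le q$. ∎

**Lemma 7.** *Suppose $q=\lfloor1/(50nt)\rfloor$ and $d=\lfloor g/1000\rfloor$ are positive. There is an amplifier of strength $\frac12(q/4)^{d/2}$.*

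*Proof.* Put $H=24q$, $\xi=1-1/(4q)$ and $\lambda=a\theta^{H+1}/117$. Since $\theta^{H+1}\ge1-25qnt\ge\frac12$, we have $\lambda\ge a/234$.

Name $4d$ of the registers $(i,l)$, with $i\in[d]$ and $0\le l\le3$, and begin by loading this set. Then run $H$ layers, each with one parallel edge for every $v\in\{0,1\}^d$. That edge carries the instruction $w_{(i,l)}=\xi^{lv_i}$. If $k_i$ denotes the sum of the $i$-th input coordinates, the layers end with
$$x_{(i,l)}=a(1+\varepsilon)\,\theta^H\,(\xi^{k_i})^l .$$
For $-1\le\varepsilon\le0$, all beliefs so far are within $4da/g\le a/250\le\lambda$ of $u$.

For integers $0\le k\le q$ and $6q\le k'\le H$, put $\beta=\xi^k\ge\frac34$ and $\alpha=\xi^{k'}\le\frac14$. Define
$$V(y)=\frac{2y-\alpha-\beta}{\beta-\alpha},\qquad P(y)=\frac{3V(y)-V(y)^3}{2}.$$
On $[0,1]$ we have $|V|\le2$, and hence $|P|\le1$. Also $P(\beta)=1$ and $P(\alpha)=-1$. The absolute values of the coefficients of $V$ sum to at most 6, so those of $P$ sum to at most 117.

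For each triple $(i,k,k')$, add a final edge whose vector $p$ places the coefficients of $P/117$ on the registers $(i,0),\dots,(i,3)$. This edge sets every register to $\lambda(1+\varepsilon)P(\xi^{k_i})$, which proves property 1.

For property 2, Lemma 6 supplies two paths to the same state with counts $k\le q$ and $k'\ge6q$ in some coordinate $i$. The edge $(i,k,k')$ takes them to $b(\pm\lambda(1+\varepsilon)\mathbf 1)$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to the strongest of the three amplifiers. It remains to estimate its strength $G$ for large $n$. We have $\Gamma=n\Delta/(6(n+\Delta))=\Theta(\min\{n,\Delta\})$.

If $\Gamma<512$, then $D=O(1)$ and Lemma 4 gives the first bound. Otherwise Lemma 5 applies with $k=\Theta(D)$ and $(g-1)/k\ge2$. The first bound then follows from
$$\binom{g-1}{k}\ge\Big(\frac{g-1}{k}\Big)^k\quad\text{and}\quad\binom{n+D}{n}\le\Big(\frac{2en}{D}\Big)^D .$$

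The second bound is trivial for $\Delta\le n$. For $n<\Delta\le10^6n$ it follows from the first, after decreasing $c_0$. For larger $\Delta$, Lemma 7 has $q/4\ge2\sqrt{\Delta/n}$, and so gives $G\ge(\Delta/n)^{d/4}$ once $d\ge2$. ∎

A *certification method* is any recursively enumerable set of pairs (instance, ISM) in which the ISM is $\lambda$-consistent. Edge consistency is one example. Provability in any sound, effectively axiomatized theory is another.

**Corollary 1.** *Let $n,t,G$ be as in Theorem 1. For every certification method there is an instance with $\mathrm{OPT}=1$ on which every certified ISM has at least $G$ states. In particular, $r(n,t)\ge G$.*

*Proof.* Otherwise we could enumerate the negative inputs in Lemma 3 by searching for a certified machine with fewer than $G$ states. The positive inputs are enumerable too, contradicting undecidability. The input-output pairs of a synthesis algorithm form a certification method. ∎

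## 5 Information State Machine Synthesis Algorithm

**Theorem 2.** *There is an algorithm that, on every instance with $0<t<1/n$, returns a $\lambda$-consistent ISM with at most*
$$(n+1)\binom{2n+K}{K}\,\mathrm{OPT}\quad\text{states},\qquad K=\lfloor90\,\Delta\sqrt{\Delta+1}\rfloor .$$

We show that a smallest machine can be refined, at this cost, into one whose error is below $\lambda$ by a known margin. Such a machine can be found by search. The refinement stores a coarse estimate of the belief, so we first control its rounding errors.

For positive vectors $b,y$, define
$$\operatorname{sp}(b,y)=\frac{\max_i b_i/y_i}{\min_i b_i/y_i}-1 .$$
If both are beliefs, then $|b_i-y_i|\le\operatorname{sp}(b,y)\,y_i$ for all $i$.

**Lemma 8.** *Suppose $\operatorname{sp}(b,y)\le h$. Let $b'=\tau(b,o)$ and $c=\tau(y,o)$.*

1. *We have $|b'_j-c_j|\le h(c_j-t)$ for all $j$. These bounds sum to $h\theta$.*
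2. *We have $\operatorname{sp}(b',c)\le(1-t)h$.*
3. *If $h\le\frac14$ and $\|y'-c\|_\infty\le\eta:=ht/(10\sqrt{\Delta+1})$, then $\operatorname{sp}(b',y')\le h$.*

*Proof.* Let $p$ and $\hat p$ be the posteriors of $b$ and $y$. We can write $p_i\propto\hat p_i(1+hv_i)$ with $v\in[0,1]^n$. Hence $|p_i-\hat p_i|\le h\hat p_i$, and part 1 follows from $T=tJ+\theta Q$.

Define $v'_j=\sum_i\hat p_iT_{ij}v_i/c_j\in[0,1]$, so that $b'_j\propto c_j(1+hv'_j)$. Fix $j,l$ and put $\mu=\sum_i\hat p_iv_i$. Then
$$\gamma:=1-v'_j+v'_l\ \ge\ \frac{t(1-\mu)}{c_j}+\frac{t\mu}{c_l}\ \ge\ \frac{t}{\max\{c_j,c_l\}}. \tag{3}$$
In particular $v'_j-v'_l\le1-t$, which gives part 2.

Put $R=\Delta+1$. All entries of $T$ lie in $[t,Rt]$. We claim that
$$\gamma\ge\frac{t}{2\sqrt R\,\min\{c_j,c_l\}}. \tag{4}$$
This is clear if $\gamma\ge\frac12$. Otherwise assume $c_l\le c_j$; the other case follows by replacing $v$ with $\mathbf 1-v$ and exchanging $j$ and $l$. Since $v'_j>\frac12$, we have $c_j/2\le Rt\mu$. Thus $\gamma\ge t\mu/c_l\ge c_j/(2Rc_l)$. Multiplying this by (3) gives $\gamma^2\ge t/(2Rc_l)\ge t^2/(2Rc_l^2)$, which proves (4).

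Finally, $\eta\le t/2$ gives $|\log(y'_i/c_i)|\le2\eta/c_i$. Therefore
$$\log\frac{b'_j/y'_j}{b'_l/y'_l}\le\log(1+h)-\frac{h\gamma}{1+h}+\frac{4\eta}{\min\{c_j,c_l\}}\le\log(1+h),$$
by (4) and $1+h\le\frac54$. ∎

**Lemma 9.** *Suppose $\lambda<2\theta$, and put $\epsilon_0=\lambda t/(4n)$. If a $\lambda$-consistent ISM has $N$ states, then some ISM with at most $N(n+1)\binom{2n+K}{K}$ states has error at most $\lambda-\epsilon_0$.*

*Proof.* Set $h=\lambda/(8\theta)$ and $s=\lambda/(8n)$. The value of $\eta$ in Lemma 8 is then $\lambda/(80\Delta\sqrt{\Delta+1})$.

A new state is a triple $(m,k,j)$. Here $m$ is an old state, $k\in\mathbb Z^n$ satisfies $\|k\|\le K$, and $j\in\{0,\dots,n\}$. Splitting $k$ into positive and negative parts bounds the number of its values by $\binom{2n+K}{K}$. The label is $z(m)$ if $j=0$, and $(1-s)z(m)+se_j$ otherwise. The initial state is $(m_0,0,0)$, where $m_0$ is the old initial state.

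On observation $o$, let $m'$ be the old successor, write $z=z(m')$, and compute $c=\tau(z(m)+\eta k,o)$. Obtain $k'$ by rounding each coordinate of $(c-z)/\eta$ toward zero. Put $j'=0$ if $\|c-z\|\le\lambda/2$. Otherwise let $j'$ maximize $c_j-z_j-h(c_j-t)$.

By Lemma 8(3) and induction, the true belief $b$ satisfies $\operatorname{sp}(b,z(m)+\eta k)\le h$ along every history. Lemma 8(1) then gives $\|b'-c\|\le\lambda/8$ for the next true belief $b'$. Consistency of the old machine yields $\|c-z\|\le9\lambda/8$, so $\|k'\|\le K$. The transition is thus defined along every history.

If $j'=0$, the error is at most $5\lambda/8\le\lambda-\epsilon_0$. Otherwise the positive and negative parts of $c-z$ each have mass greater than $\lambda/4$. The bounds $h(c_j-t)$ sum to $\lambda/8$. It follows that $b'_{j'}-z_{j'}>s$, and that $z_l-b'_l>s$ for some $l$.

Replacing $z$ by $(1-s)z+se_{j'}$ reduces the errors in these two coordinates by $s(1-z_{j'})$ and $sz_l$. It increases the others by at most $s(1-z_{j'}-z_l)$ in total. The net gain is at least $2sz_l\ge2st=\epsilon_0$, because $z_l>b'_l\ge t$. ∎

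*Proof of Theorem 2.* If $\lambda\ge2\theta$, return the one-state machine. Assume otherwise.

The error of a given ISM with rational labels can be computed to any accuracy. Indeed, all true beliefs are positive, so the histories form a regular language that can be read off the instance. By Lemma 8(2), a true belief is within $(1-t)^L/t$ of the belief obtained from $u$ using only the last $L$ observations. A finite graph search finds all reachable pairs of a machine state and such a suffix. It also checks that the machine is defined along all histories.

Fix a finite rational $\epsilon_0/4$-net of the simplex that contains $u$. Enumerate the ISMs with labels in this net, in order of size, and estimate the error of each to within $\epsilon_0/4$. Return the first whose estimate is at most $\lambda-\epsilon_0/2$.

The returned machine is $\lambda$-consistent. Applying Lemma 9 to a smallest machine and rounding its labels to the net gives a machine that passes the test. This proves the size bound. ∎

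**Corollary 2.** *Let $n\ge n_0$ be divisible by 12 and let $t\in(0,1/n)$ be rational. With absolute implied constants:*

| Range | $r(n,t)$ |
|---|---|
| $\Delta\le1/100$ | $\Theta(n)$ |
| $\Delta\le n^{2/3}$ | $\binom{n+\lceil\Delta^{3/2}\rceil}{n}^{\Theta(1)}$ |
| $n^{2/3}<\Delta<n^2$ | between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ |
| $\Delta\ge n^2$ | $\binom{n+\lceil\Delta^{3/2}\rceil}{n}^{\Theta(1)}=t^{-\Theta(n)}$ |

*Proof.* Combine Corollary 1 with Theorem 2. In the first range $K=0$, and in general $K=O(\lceil\Delta^{3/2}\rceil)$. Use $\log\binom{i+j}{i}=\Theta(i\log(1+j/i))$ for $1\le i\le j$. In the last range, use also $\Delta/n\ge\sqrt\Delta$. ∎

## 6 Completeness and Cost of Edge Consistency

We now compare the method of [1] with these limits. Parts 2 and 3 below address the request in [1] for a tighter termination condition.

**Theorem 3.** *Let $t\in(0,1/n)$ be rational.*

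1. *If $n\ge8$ is even and $\Delta<1$, there is an instance with $\mathrm{OPT}\le2$ and $2^{O(n)}$ actions on which every edge-consistent ISM has at least $\exp(\Delta^2(n-2)/256)$ states.*
2. *If $t>1/(n+2)$, Algorithm 1 of [1] succeeds on every instance once $\lambda$ is small enough in terms of $n$ and $t$.*
3. *If $n\ge3$ and $t<1/(n+2)$, there is an opponent with two actions for which no edge-consistent ISM exists at any sufficiently small $\lambda$.*

*Proof.* (1) Take $T=tJ+\theta I$, $\lambda=\theta/2$ and $n=2k+2$. The arena has an initial state followed by a sink with one action. Initially, policies 1 and 2 play a uniform vector $\sigma\in\{0,1\}^k$. The other policies are indexed by $(j,\beta)\in[k]\times\{0,1\}$. With probability $1/k$, such a policy plays a uniform $\sigma$ with $\sigma_j=\beta$. Otherwise it plays $\bot$.

After $\sigma$, the posterior gives mass $1/4$ to each of policies 1 and 2, and $1/(2k)$ to each $(j,\sigma_j)$. The beliefs $c_\sigma=\tau(u,\sigma)$ are therefore at distance $\lambda$ from their average. All other reachable beliefs are within $\max\{4\theta/n,2\theta^2\}\le\lambda$ of $u$. Hence $\mathrm{OPT}\le2$.

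Let $z$ label the target of a consistent edge $\sigma$ out of the initial state. The beliefs $u\pm\frac\lambda2(e_1-e_2)$ update to $c_\sigma\pm\frac{\theta n\lambda}{8}(e_1-e_2)$. One of these is at distance at least $\theta n\lambda/4$ from $z$ on the first two coordinates. So $c_\sigma$ is within $\lambda-\theta n\lambda/4$ of $z$ on the remaining coordinates.

For fixed $z$ and uniform $\sigma$, this last distance is a sum of $k$ independent terms. Each has mean at least $\lambda/k$ and range at most $2\lambda/k$. By Hoeffding's inequality, $z$ serves at most a fraction $\exp(-k(\theta n)^2/32)$ of the vectors $\sigma$. Since $\theta n\ge\Delta/2$, the claim follows.

(2) Here $\Delta<2$. Every label $z$ created by the algorithm has entries at least $t$. If $\|b-z\|\le\lambda<2t$, the function $f_i=\log(b_i/z_i)$ has oscillation at most $\omega=\log\frac{2t+\lambda}{2t-\lambda}$. Along the path $z_ie^{sf_i}$, $0\le s\le1$, the posterior moves with $\ell_1$ speed $\mathbb E|f-\mathbb Ef|\le\omega/2$. Thus
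$$\|\tau(b,o)-\tau(z,o)\|\le\theta\omega/2 ,$$
and $\theta\omega/(2\lambda)\to\Delta/2<1$ as $\lambda\to0$. For small $\lambda$, the margin $\lambda-\theta\omega/2$ is positive, and an edge to any label within this margin of $\tau(z,o)$ is consistent. The algorithm therefore never fails, and its labels are separated by the margin. As in [1], compactness gives termination.

(3) Here $\Delta>2$. Take $T=tJ+\theta I$ and a one-state arena. Policies 1 and 2 always play $a$, and the others always play $a'$. Let $\lambda<\min\{t,2t(\Delta-2)\}$. After $a'$ the true belief has $b_1=b_2=t$. In an edge-consistent ISM, the label $z$ reached there satisfies $z_1,z_2\ge\lambda/2$ and $z_1+z_2\le2t+\lambda/2<\theta$.

Under $a$, the beliefs $z\pm\frac\lambda2(e_1-e_2)$ update to points at distance $2\theta\lambda/(z_1+z_2)>2\lambda$. No edge labeled $a$ from this state is consistent, although one is required. ∎

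## 7 Conclusion

For nearly uniform switching, the exponential loss of edge consistency can be reduced to a linear one, and no certification method does better in order of magnitude. A polynomial ratio is possible exactly while $1/t-n$ stays bounded, and an exponential loss is unavoidable once it reaches $n^{2/3}$.

These lower bounds require the output to meet the stated tolerance exactly. If any positive slack is allowed, the search in Section 5 finds a machine with at most $\mathrm{OPT}$ states. That search is not efficient, and we leave open which ratios efficient algorithms can achieve. For $n^{2/3}<\Delta<n^2$, our bounds on $\log r(n,t)$ still differ by a factor of up to $O(\log n)$.
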